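\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax Length of Confidence Sets for Causal Effects in Gaussian Linear Models with Equal Variances and Unknown Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian linear structural equation models with equal error variances, test inversion yields confidence sets for total causal effects that account for the unknown graph. These sets may be disconnected, which lets their total length shrink at the parametric rate. We determine how short they can be when coverage holds uniformly over the model. Consider $d$ variables, $n$ observations and a bounded ratio of response variance to error variance. If $16^d=o(n)$, the minimax expected length has order $2^d/\sqrt n$, and we find the exact constant. If $n\le16^d$, it is at least of order $n^{-1/4}$. For fixed $d$ we also find the local asymptotic minimax length at every parameter. It is the sum of the lengths of the classical intervals over all sets of variables that can precede the cause. One procedure with finite-sample coverage attains both constants, and the likelihood ratio set of Strieder and Drton exceeds the local constant by exactly the factor $(\chi^2_{d,1-\alpha}/\chi^2_{1,1-\alpha})^{1/2}$. Finally, for fixed $d$, sets made of fewer than $(1-\alpha)(2^{d-2}+1)$ intervals have minimax rate $n^{-1/4}$. This threshold is sharp when randomization is allowed.
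\end{abstract}

\noindent\textbf{Keywords:} confidence sets, causal effects, equal error variances, structure uncertainty, minimax lower bounds.

\section{Introduction}

When a causal graph and a causal effect are estimated from the same data, a statement about the precision of the effect has to allow for errors in the graph. Gaussian linear models with equal error variances are a natural setting in which to ask what this costs, because their graph is identified by the observational distribution \cite{PB,CDW}. Extending the bivariate work in \cite{SFHD}, Strieder and Drton \cite{SD} construct confidence sets for a total effect by inverting likelihood ratio tests over all causal orderings. Their algorithm may return several intervals, and they assess it by the width of the non-zero part of its output. For larger systems they suggest a partial account of structure uncertainty based on a list of likely graphs. We ask how much shorter such sets can be made, and how many pieces they need.

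Upper bounds are available. Without any assumption on the variances, a covariance matrix of $d$ variables is compatible with at most $2^{d-2}+1$ values of the effect, and a union of intervals for these values is a valid confidence set \cite{SDpartial}; compare the IDA method \cite{IDA}. Zhao \cite[Proposition 2]{Zhao} bounds the length of such a union by a multiple of $n^{-1/2}$ times the number of adjustment sets. Implausible orderings can be discarded first \cite{WKD}, and dual likelihood gives the pieces in closed form \cite{SDdual}. One might expect the exponential count to be very wasteful under equal variances. Wrong orderings are eventually rejected, and orderings that fit equally well imply nearly the same effect.

The known lower bounds do not decide this. Orienting edges of weight $\beta$ takes of order $\beta^{-4}$ observations \cite{DKY}, in line with the general theory of tangent models \cite{Evans}. The closest work is \cite{Zhao}, which proves lower bounds for confidence \emph{intervals} after causal discovery. These include the rate $n^{-1/4}$ in a four-variable model with unit variances, where one covariate is either a confounder or a mediator. For disconnected sets, that paper gives a numerical constant-factor bound in the same model. Its general theory treats one weak edge, with an extension to two. We know of no lower bound for disconnected sets that approaches the exponential count.

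In this article we show that the count is exact. Our results concern worst-case expected Lebesgue measure under uniform coverage. If the variance of the response is bounded relative to the error variance and $16^d=o(n)$, the minimax length is that of $2^{d-2}$ classical intervals with no overlap. For fixed $d$, we obtain the corresponding constant near every parameter as a sum over subsets of the nodes. By this local criterion, the set in \cite{SD} can be shortened by a factor of order $\sqrt d$ and no more. For $12$ variables and $95\%$ confidence, the possible gain is a factor of $2.34$. Near the empty graph, a factor of $1024$ relative to a known ordering remains in the large-sample limit.

The lower bound uses $d-2$ copies of the ambiguity between confounder and mediator. Let each covariate affect the response and be joined to the cause by an edge of weight between $n^{-1/2}$ and $n^{-1/4}$. The data reveal these edges but not their directions. With suitable weights, the $2^{d-2}$ orientations imply effects that are many standard errors apart, and each needs its own interval.

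Section \ref{sec:background} fixes notation and Section \ref{sec:minimax} states the minimax theorems. Their lower and upper bounds are proved in Sections \ref{sec:lower} and \ref{sec:upper}. Section \ref{sec:lrt} treats the likelihood ratio set and lists of graphs, and Section \ref{sec:discussion} discusses the scope of the results.

\section{Background}\label{sec:background}

This section introduces the model and the criterion by which we compare confidence sets.

\subsection{Linear Structural Equation Models}

Let $V$ be a set of $d\ge3$ nodes. We observe $n$ independent copies of the solution $X$ of
\[
X=BX+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I).
\]
The graph $G(B)$ has an edge $k\to l$ if $B_{l,k}\ne0$. The parameter space $\Theta$ consists of all $\theta=(B,\sigma^2)$ with $G(B)$ acyclic and $\sigma^2>0$. With $L=(I-B)^{-1}$, the covariance matrix is $\Sigma=\sigma^2LL^T$. We write $P_\theta$ for the law of the sample, $\hat\Sigma$ for its uncentered covariance matrix, and $\Sigma_{k,l|S}$ for conditional covariances. Norms are Euclidean or spectral.

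The target is the total effect $\psi(\theta)=\mathcal C(i\to j)=L_{j,i}$ for two fixed nodes $i\neq j$. We label the other nodes by $W=\{1,\dots,m\}$, where $m=d-2$.

A set of nodes is \emph{ancestral} if it contains the parents of its members. We call $S\subseteq V\setminus\{i\}$ a \emph{predecessor set} if both $S$ and $S\cup\{i\}$ are ancestral. Equivalently, $S$ is the set of nodes before $i$ in some causal ordering of $G(B)$. Let $\cS(\theta)$ be the family of predecessor sets contained in $W$. For $S\subseteq W$ define
\begin{equation}\label{eq:Lambda}
\tau_S(\theta)=\Big(\sum_{k\notin S\cup\{i\}}L_{j,k}^2\Big)^{1/2},
\qquad\text{and put}\qquad
\Lambda(\theta)=\sum_{S\in\cS(\theta)}\tau_S(\theta).
\end{equation}
Since $L_{j,j}=1$, we have $\tau_S\ge1$. For $S\in\cS(\theta)$, the effect is the coefficient of $X_i$ in the regression of $X_j$ on $(X_i,X_S)$, and $\tau_S^2$ is the asymptotic variance of its least squares estimator.

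\begin{example}
If $G(B)$ has a unique causal ordering and $i$ precedes $j$, then $\Lambda$ has one term. If $j$ is an ancestor of $i$, then $\Lambda=0$. For the empty graph, $\Lambda=2^{d-2}$.
\end{example}

\subsection{Honest Confidence Sets}

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. A confidence set $C\subseteq\R$ is assumed jointly measurable and may be randomized. It is \emph{honest} if $P_\theta(\psi(\theta)\in C)\ge1-\alpha$ for all $\theta\in\Theta$. Its \emph{length} $|C|$ is its Lebesgue measure, so gaps are not counted. Following \cite{Pratt,EHS}, we study expected length and define, for $U\subseteq\Theta$,
\[
\cL_n(U)=\inf_{C\text{ honest}}\ \sup_{\theta\in U}\E_\theta|C|.
\]
For global statements we use the class
\[
\Theta_R=\{\theta\in\Theta:\Sigma_{j,j}\le R\sigma^2\},\qquad R>1,
\]
which places no bound on the condition number of $\Sigma$. If a causal ordering with $i$ before $j$ is known, the classical interval has asymptotic length $2z\tau_S/\sqrt n$. On $\Theta_R$ this is at most $2z\sqrt{R/n}$.

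\section{Minimax Length under Structure Uncertainty}\label{sec:minimax}

Our first result says that the classical lengths of all predecessor sets add up.

\begin{theorem}\label{thm:local}
Fix $d$ and $\theta_0\in\Theta$. Let $U_\delta$ be the ball of radius $\delta$ around $\theta_0$ in $\Theta$. Then
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\sqrt n\,\cL_n(U_\delta)
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sqrt n\,\cL_n(U_\delta)
=2z\,\Lambda(\theta_0).
\]
\end{theorem}

In the global result, the dimension may grow with the sample size.

\begin{theorem}\label{thm:global}
Fix $R>1$ and let $d=d_n\ge3$ satisfy $16^d/n\to0$. Then
\[
\cL_n(\Theta_R)=(1+o(1))\,2^{d-2}\,\frac{2z\,\rho_d(R)}{\sqrt n},
\qquad \rho_d(R)=\E\sqrt{1+(R-1)Y/m},
\]
where $Y\sim\mathrm{Bin}(m,1/2)$.
\end{theorem}

\begin{remark}
Concavity gives $(1+\sqrt R)/2\le\rho_d(R)\le\sqrt{(R+1)/2}$. In the regime of Theorem \ref{thm:global}, not knowing the ordering therefore costs a factor of at least $2^{d-3}$. The set constructed in Section \ref{sec:upper} attains the constants in both theorems without knowledge of $\theta_0$ or $R$. Both lower bounds also hold for sets whose worst-case coverage is $1-\alpha-o(1)$.
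\end{remark}

\begin{remark}
The union of $\{0\}$ and the regression intervals for all $S\subseteq W$ is valid for arbitrary error variances \cite{SDpartial,Zhao}. Near the empty graph, each interval has asymptotic length close to $2z/\sqrt n$. By Theorem \ref{thm:local}, assuming equal variances does not improve the local minimax constant there at all.
\end{remark}

The next result is non-asymptotic. Its lower bound holds at a single parameter, and so applies even to a procedure tailored to that parameter.

\begin{theorem}\label{thm:finite}
There are constants $c_1,c_2>0$, depending only on $\alpha$ and $R>1$, with the following properties.
\begin{enumerate}
\item[(i)] For all $n\ge1$ and $d\ge3$ there is $\theta^*\in\Theta_R$, whose covariance matrix has condition number at most $36$, such that every honest $C$ satisfies
\[
\E_{\theta^*}|C|\ge c_1\min\{2^dn^{-1/2},\,n^{-1/4}\}.
\]
\item[(ii)] If $n\ge c_2d^3$, there is an honest $C$ with $\E_\theta|C|\le c_22^dn^{-1/2}$ and $\E_\theta\operatorname{diam}C\le c_2d^{3/4}n^{-1/4}$ for all $\theta\in\Theta_R$.
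\end{enumerate}
\end{theorem}

\begin{remark}
If $d/\log_2n\to\kappa\in[0,\infty)$, it follows that
\[
\cL_n(\Theta_R)=n^{\min\{\kappa,1/4\}-1/2+o(1)}.
\]
Hence the base $16$ in Theorem \ref{thm:global} cannot be lowered.
\end{remark}

\section{Lower Bounds via Reorientation}\label{sec:lower}

In this section we attach weak edges to the cause and orient them according to each predecessor set. The resulting models have nearly the same law but different effects.

\subsection{Reorienting Weak Edges}

Fix a base parameter $\theta_0=(B_0,\sigma^2)$ with $L_0=(I-B_0)^{-1}$. Let $a\in\R^V$ with $a_i=0$, and let $a_S$ agree with $a$ on $S$ and vanish elsewhere. The matrix
\[
A_S=e_ia_S^T+(a-a_S)e_i^T
\]
describes a star with edges $k\to i$ for $k\in S$ and $i\to k$ for all other $k\neq i$. For a predecessor set $S$ of $\theta_0$, define $\theta_S(a)=(B,\sigma^2)$ by
\[
I-B=(I-A_S)(I-B_0).
\]
We compare these models with a reference law $Q_a$ for the sample. Under $Q_a$, each vector $\xi=(I-B_0)X/\sigma$ has $\xi_i\sim N(0,1)$, and given $\xi_i$ its other coordinates are independent with laws $N(a_k\xi_i,1)$. The reference law need not belong to the model.

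\begin{lemma}\label{lem:reorient}
The parameter $\theta_S(a)$ lies in $\Theta$ and has total effect
\[
\psi_S(a)=(L_0)_{j,i}+\sum_{k\notin S\cup\{i\}}(L_0)_{j,k}\,a_k .
\]
If $\|a\|<1$, its response variance is at most $(1-\|a\|)^{-2}$ times that of $\theta_0$. Moreover,
\[
\TV(Q_a,P_{\theta_S(a)})\le\tfrac12\sqrt n\,\|a_S\|^2,\qquad
\TV(Q_a,Q_{a'})\le\tfrac12\sqrt n\,\|a-a'\|.
\]
\end{lemma}

\begin{proof}
Take a causal ordering of $G(B_0)$ that lists $S$, then $i$, then the rest. Both factors of $I-B$ are unit lower triangular in this ordering, so $\theta_S(a)\in\Theta$. We have $L=L_0(I-A_S)^{-1}$ and $(I-A_S)^{-1}e_i=e_i+a-a_S$, which gives the effect. The variance bound follows from $\|A_S\|\le\|a\|$.

Under $\theta_S(a)$, the density of $\xi$ is $(2\pi)^{-d/2}\exp(-\|(I-A_S)\xi\|^2/2)$. Under $Q_a$ it has the same form with $A_\emptyset$. Expanding the squares gives
\[
\|(I-A_S)\xi\|^2-\|(I-A_\emptyset)\xi\|^2=\langle a_S,\xi\rangle^2-\|a_S\|^2\xi_i^2 .
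\]
Under $Q_a$, the variance of $\langle a_S,\xi\rangle$ is $\|a_S\|^4+\|a_S\|^2$. Hence $\mathrm{KL}(Q_a\|P_{\theta_S(a)})=n\|a_S\|^4/2$. Also, $\mathrm{KL}(Q_a\|Q_{a'})=n\|a-a'\|^2/2$. Pinsker's inequality gives the last two claims.
\end{proof}

\begin{example}\label{ex:star}
Let $\theta_0$ have $\sigma^2=1$ and only the edges $k\to j$, $k\in W$, with weights $b_k$. Every $S\subseteq W$ is a predecessor set, and $\theta_S(a)$ is the model
\begin{align*}
X_k&=\varepsilon_k\quad(k\in S), &
X_i&=\sum_{k\in S}a_kX_k+\varepsilon_i,\\
X_k&=a_kX_i+\varepsilon_k\quad(k\in W\setminus S), &
X_j&=a_jX_i+\sum_{k\in W}b_kX_k+\varepsilon_j .
\end{align*}
The nodes in $S$ are confounders, those in $W\setminus S$ are mediators, and
\[
\psi_S(a)=a_j+\sum_{k\in W\setminus S}a_kb_k.
\]
Here $Q_a=P_{\theta_\emptyset(a)}$. The set $V\setminus\{i\}$ is a further predecessor set, with effect zero.
\end{example}

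\begin{proof}[Proof of Theorem \ref{thm:finite}(i)]
Let $\eta=(1-\alpha)/2$ and $b_0^2=\min\{1,R-1\}/2$. In Example \ref{ex:star}, take $a_j=0$ and
\begin{equation}\label{eq:dyadic}
b_k=b_02^{-k/2},\qquad a_k=\sqrt\eta\,n^{-1/4}2^{-k/2}\quad(k\in W),\qquad
\Delta=b_0\sqrt\eta\,n^{-1/4}2^{-m}.
\end{equation}
Put $\theta^*=\theta_\emptyset(a)$. Its response variance is at most $1+2b_0^2\le R$. Its edge matrix satisfies $\|B\|\le1$ and $B^3=0$. Thus $\|I-B\|\le2$ and $\|L\|\le3$, which bounds the condition number by $36$.

As $S$ runs through the subsets of $W$, the effect $\psi_S(a)$ takes the values $0,\Delta,\dots,(2^m-1)\Delta$. Let $J$ be the set of points within distance $\eta/\sqrt n$ of these values. Then
\[
|J|\ge2^m\min\{2\eta n^{-1/2},\Delta\}=\min\{2^{m+1}\eta n^{-1/2},\,b_0\sqrt\eta\,n^{-1/4}\}.
\]
Each $x\in J$ is the effect of some $\theta_S(a+he_j)$ with $|h|\le\eta/\sqrt n$. By Lemma \ref{lem:reorient} and the triangle inequality through $Q_{a+he_j}$, the law of that model is within total variation distance $\eta$ of $P_{\theta^*}$. Hence $P_{\theta^*}(x\in C)\ge1-\alpha-\eta=\eta$. Integrating over $x$ as in \cite{Pratt} yields $\E_{\theta^*}|C|\ge\eta|J|$.
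\end{proof}

\subsection{The Exact Constant}

To obtain the sharp constant, we use a diffuse Gaussian prior, as in classical local minimax theory \cite{Hajek}. A single prior on $a$ is asymptotically least favorable for all predecessor sets at once.

\begin{proposition}\label{prop:lower}
Fix $R$. Let $d$, a base parameter $\theta_0\in\Theta_R$ with $\cS=\cS(\theta_0)\neq\emptyset$, and a vector $a^0$ with $a^0_i=0$ depend on $n$. Suppose that $d=o(\sqrt n)$ and $\|a^0\|=o(n^{-1/4})$. Suppose further that the numbers $\psi_S(a^0)$, $S\in\cS$, are pairwise at least $g$ apart, where $\sqrt n\,g\to\infty$. If $C$ has coverage at least $1-\alpha-o(1)$ uniformly on
\[
U=\{\theta_S(a):S\in\cS,\ \|a\|\le n^{-1/4}\},
\]
then $\sqrt n\sup_{\theta\in U}\E_\theta|C|\ge(2z-o(1))\Lambda(\theta_0)$.
\end{proposition}

\begin{proof}
We evaluate $\tau_S$ and $\Lambda$ at $\theta_0$. All $o(1)$ terms below are uniform in $S$, and any auxiliary randomization is counted as part of the data.

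Choose $t$ with $\sqrt n\,t\to\infty$ so slowly that $t/g\to0$ and $\sqrt n\,dt^2\to0$. Let $\Q$ be the joint law under which the $a_k$, $k\ne i$, are independent $N(a_k^0,t^2)$ and the sample has conditional law $Q_a$. Then $\epsilon_n=\sqrt n\,\E\|a\|^2\to0$. Markov's inequality gives $\Q(\|a\|>n^{-1/4})\le\epsilon_n$. Together with Lemma \ref{lem:reorient}, this shows that
\begin{equation}\label{eq:transfer}
\Big|\E_\Q h-\E\big[1\{\|a\|\le n^{-1/4}\}\,\E_{\theta_S(a)}h\big]\Big|\le\tfrac32\epsilon_n
\end{equation}
for every $S\in\cS$ and every $[0,1]$-valued function $h$ of $a$ and the data.

Let $J_S$ be the open interval of length $g$ centered at $\psi_S(a^0)$. These intervals are disjoint. The prior standard deviation of $\psi_S(a)$ is $t\tau_S\le t\sqrt R=o(g)$. Thus the coverage assumption and \eqref{eq:transfer} imply
\begin{equation}\label{eq:cover}
\Q\big(\psi_S(a)\in C\cap J_S\big)\ge1-\alpha-o(1).
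\end{equation}

Under $\Q$, the $a_k$ are coefficients in independent regressions on the common covariate $\xi_i$. Let $q\sim\chi^2_n$ be the sum of squares of this covariate. Given the data, $\psi_S(a)$ is normal with variance $\tau_S^2/(q+t^{-2})$. A set of Lebesgue measure $u$ has standard normal probability at most $F(u)=2\Phi(u/2)-1$. The left side of \eqref{eq:cover} is therefore at most $\E_\Q F(\lambda u_S)$, where
\[
u_S=\frac{\sqrt n\,|C\cap J_S|}{\tau_S},\qquad
\lambda=\Big(\frac{q+t^{-2}}{n}\Big)^{1/2}.
\]
Note that $\E|\lambda-1|\to0$. Fix $M$ with $F(M)>\alpha$. Since $F$ is increasing and concave with $F(0)=0$ and $F\le1$,
\[
F(\lambda u)\le F(u)+|\lambda-1|\le F(u\wedge M)+1-F(M)+|\lambda-1|.
\]
Jensen's inequality now gives
\[
\E_\Q(u_S\wedge M)\ge F^{-1}(F(M)-\alpha)-o(1).
\]

The statistic $h=(M\Lambda)^{-1}\sum_{S\in\cS}\tau_S(u_S\wedge M)$ takes values in $[0,1]$. Because the $J_S$ are disjoint, $\sqrt n|C|\ge M\Lambda h$. Applying \eqref{eq:transfer} to $h$, we obtain
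\[
\sqrt n\sup_{\theta\in U}\E_\theta|C|\ge\big(F^{-1}(F(M)-\alpha)-o(1)\big)\Lambda .
\]
As $M\to\infty$, the constant tends to $F^{-1}(1-\alpha)=2z$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:global}]
Fix $0<\kappa<(R-1)/2$. In Example \ref{ex:star}, take
\[
b_k^2=\frac{R-2\kappa-1}{m}+\kappa2^{-k},\qquad
g=n^{-3/8}2^{-m/2},\qquad
a_k^0=\frac{g\,2^{m-k}}{b_k}\quad(k\in W),
\]
and $a_j^0=0$. The effects $\psi_S(a^0)$ are distinct multiples of $g$. Moreover,
\[
\sqrt n\,g=(n/16^m)^{1/8}\to\infty,\qquad
\sqrt n\,\|a^0\|^2\le\sqrt n\,g^24^m/\kappa=(16^m/n)^{1/4}/\kappa\to0 .
\]
Since also $d=O(\log n)$, Proposition \ref{prop:lower} applies. The base parameter has response variance at most $R-\kappa$, so $U\subseteq\Theta_R$ for large $n$ by Lemma \ref{lem:reorient}. Finally,
\[
\Lambda(\theta_0)\ge2^m\rho_d(R-2\kappa)\ge2^m(\rho_d(R)-\kappa).
\]
Let $\kappa\downarrow0$.
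\end{proof}

At a general base parameter, two of the functions $\psi_S$ may coincide. A small perturbation separates them.

\begin{lemma}\label{lem:perturb}
Let $\cS(\theta_0)\ne\emptyset$. There are $\theta_1\in\Theta$ arbitrarily close to $\theta_0$ such that $\cS(\theta_1)=\cS(\theta_0)$ and, with base parameter $\theta_1$, the numbers $\psi_S(v)$, $S\in\cS(\theta_1)$, are distinct for some $v$.
\end{lemma}

\begin{proof}
The union $T$ of the sets in $\cS(\theta_0)$ is ancestral and does not contain $j$. Add a vector $u\in\R^T$ to the entries $(B_0)_{j,T}$. The graph remains acyclic. Only the parents of $j$ change, so $\cS$ is unchanged. The row $(L_0)_{j,T}$ becomes $(L_0)_{j,T}+u^T(L_0)_{T,T}$. As $(L_0)_{T,T}$ is invertible, there are arbitrarily small $u$ for which all entries of this row are non-zero. The affine functions $\psi_S$ are then distinct, and any $v$ outside finitely many hyperplanes separates them.
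\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:local}]
We may assume $\cS(\theta_0)\ne\emptyset$. Take $\theta_1$ in the interior of $U_\delta$ and $v$ as in Lemma \ref{lem:perturb}. Apply Proposition \ref{prop:lower} with base $\theta_1$, $a^0=n^{-3/8}v$, and $g$ a small multiple of $n^{-3/8}$. For large $n$ we have $U\subseteq U_\delta$. Hence $\liminf_n\sqrt n\,\cL_n(U_\delta)\ge2z\Lambda(\theta_1)$. Letting $\theta_1\to\theta_0$ gives the claim, because $\cS(\theta_1)=\cS(\theta_0)$ and each $\tau_S$ is continuous.
\end{proof}

\section{Upper Bounds via Screening}\label{sec:upper}

We now construct an honest set that attains the lower bounds. As in \cite{WKD,Zhao}, it screens candidate structures and combines regression intervals for the survivors. As in \cite{BB}, little of the error probability is spent on screening. The work lies in controlling the survivors without a bound on the condition number.

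\subsection{Nearly Ancestral Sets}

For $T\subseteq V$ and $S\subseteq V\setminus\{i\}$, define
\[
f(T)=\log\det\Sigma_{T,T}-\frac{|T|}{d}\log\det\Sigma,\qquad
w(S)=\max\{f(S),f(S\cup\{i\})\},
\]
with $f(\emptyset)=0$. Let $\varphi_S=\Sigma_{j,i|S}/\Sigma_{i,i|S}$.

\begin{lemma}\label{lem:angles}
Let $\theta\in\Theta_R$. Then $f(T)\ge0$, with equality if and only if $T$ is ancestral. Furthermore, with $w=w(S)$:
\begin{enumerate}
\item[(i)] $\Sigma_{i,i|S}\ge e^{-w}\sigma^2$;
\item[(ii)] $\Sigma_{j,j|S\cup\{i\}}\le\sigma^2(\tau_S+\sqrt{Rw})^2$ if $S\subseteq W$;
\item[(iii)] $|\varphi_S-\psi(\theta)|\le5\sqrt{Rw}$ if $w\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $\sigma^2=1$. Then $\Sigma$ is the Gram matrix of the rows $\ell_k$ of $L$. All principal minors of $L$ equal one. With $H_T=L_{T,T}^{-1}L_{T,V\setminus T}$, we have $L_{T,V}=L_{T,T}(I,H_T)$, and so
\[
f(T)=\log\det(I+H_TH_T^T)\ge\log(1+\|H_T\|^2).
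\]
Thus $f(T)=0$ exactly when $L_{T,V\setminus T}=0$. By inversion of a block triangular matrix, this is equivalent to $B_{T,V\setminus T}=0$, that is, to $T$ being ancestral.

From now on let $T=S\cup\{i\}$. Claim (i) follows from $\Sigma_{i,i|S}=e^{f(T)-f(S)}$.

Let $\Pi_T$ be the orthogonal projection onto the span of $\{\ell_k:k\in T\}$, and let $\Pi_T^0$ be the projection onto the coordinates in $T$. The largest principal angle between these spaces is $\arctan\|H_T\|$. Therefore
\[
\|\Pi_T-\Pi_T^0\|^2=\frac{\|H_T\|^2}{1+\|H_T\|^2}\le f(T).
\]
Now (ii) follows from $\Sigma_{j,j|T}=\|(I-\Pi_T)\ell_j\|^2$, $\|(I-\Pi_T^0)\ell_j\|=\tau_S$ and $\|\ell_j\|^2\le R$.

For (iii), let $r=(I-\Pi_S)\ell_i$. Then $\|r\|^2\in[e^{-w},e^w]$ and
\[
\varphi_S-\psi(\theta)=\big\langle\ell_j,\ r/\|r\|^2-e_i\big\rangle .
\]
Replacing row $i$ of $L_{T,T}$ by the corresponding entries of $r$ is a row operation, so the determinant remains one. Taking a Schur complement gives $r_i-r_S^T(H_S)_{\cdot,i}=1$. Orthogonality of $r$ to the rows in $S$ gives $r_S=-H_Sr_{V\setminus S}$. Hence $|r_i-1|\le\|H_S\|^2\|r\|\le(e^w-1)e^{w/2}$. For $w\le1$ we conclude that
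\[
\Big\|\frac{r}{\|r\|^2}-e_i\Big\|^2=\frac{\|r\|^2-1+2(1-r_i)}{\|r\|^2}
\le e^w(e^w-1)(1+2e^{w/2})\le25w. \qedhere
\]
\end{proof}

\subsection{The Confidence Set}

Let $n>d$. Write $\hat\Sigma=\sigma^2L\Gamma L^T$, where $n\Gamma$ is a standard Wishart matrix. Let $\zeta$ be the largest absolute value of the logarithm of an eigenvalue of $\Gamma$. Its law depends only on $n$ and $d$. For $\gamma\in(0,\alpha)$, let $\zeta_\gamma$ be its $(1-\gamma)$-quantile and put $\omega=4d\zeta_\gamma$.

Compute $\hat f$ and $\hat\varphi_S$ from $\hat\Sigma$, and set $\hat\tau_S^2=\hat\Sigma_{j,j|S\cup\{i\}}/\hat\Sigma_{i,i|S}$. We \emph{retain} $S\subseteq V\setminus\{i\}$ if both $|\hat f(S)|$ and $|\hat f(S\cup\{i\})|$ are at most $\omega/2$. With $\nu=n-|S|-1$ and Student quantiles $t_{\nu,\cdot}$, define
\[
\hat C_\gamma=\bigcup_{S\text{ retained}}I_S,\qquad
I_S=\Big[\hat\varphi_S\pm t_{\nu,1-(\alpha-\gamma)/2}\,\frac{\hat\tau_S}{\sqrt\nu}\Big].
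\]
If $j\in S$, then $I_S=\{0\}$. So $\hat C_\gamma$ is a union of at most $2^{d-2}+1$ intervals.

\begin{proposition}
The set $\hat C_\gamma$ is honest for all $n>d$ and $\gamma\in(0,\alpha)$.
\end{proposition}

\begin{proof}
We have $e^{-\zeta}\Sigma\preceq\hat\Sigma\preceq e^\zeta\Sigma$, and hence
\begin{equation}\label{eq:dev}
|\hat f(T)-f(T)|\le2d\zeta\quad\text{for all }T\subseteq V.
\end{equation}
Fix a predecessor set $S$ of the true parameter. By Lemma \ref{lem:angles}, $w(S)=0$ and $\varphi_S=\psi(\theta)$. Thus $S$ is retained with probability at least $1-\gamma$. If $j\notin S$, then $I_S$ is the exact $t$-interval for $\varphi_S$ and misses it with probability $\alpha-\gamma$. If $j\in S$, it always contains $\varphi_S=0$.
\end{proof}

\subsection{Expected Length}

We need two estimates. First, with probability at least $1-2e^{-x^2/2}$, all singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$ \cite[Theorem II.13]{DS}. Since $|\log s^2|\le3|s-1|$ for $|s-1|\le1/2$, it follows that
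\begin{equation}\label{eq:zeta}
\E(\zeta\wedge1)\le9\sqrt{d/n},\qquad
\zeta_\gamma\le3\big(\sqrt d+\sqrt{2\log(2/\gamma)}\big)/\sqrt n,
\end{equation}
where the second bound holds whenever its right side is at most $3/2$.

Second, let $\hat R=\hat\Sigma_{j,j}/(\det\hat\Sigma)^{1/d}$. A retained $S$ has $\hat\Sigma_{i,i|S}\ge e^{-\omega}(\det\hat\Sigma)^{1/d}$, and so
\begin{equation}\label{eq:crude}
\hat\varphi_S^2+\hat\tau_S^2=\hat\Sigma_{j,j|S}/\hat\Sigma_{i,i|S}\le e^\omega\hat R .
\end{equation}
We have $\hat\Sigma_{j,j}\sim\Sigma_{j,j}\chi_n^2/n$ and $(\det\Gamma)^{-1/d}\le\tr(\Gamma^{-1})/d$. Each diagonal entry of $\Gamma^{-1}$ is distributed as $n/\chi^2_{n-d+1}$. The Cauchy--Schwarz inequality therefore gives $\E_\theta\hat R\le3R$ for $\theta\in\Theta_R$ and $n\ge2d+6$.

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:local} and \ref{thm:global}]
Take $\gamma=\alpha/n$. In both theorems $d=O(\log n)$, so $\omega\to0$ by \eqref{eq:zeta}. Let $\theta\in\Theta_R$.

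On the event $\zeta\le\zeta_\gamma$, each retained $S\subseteq W$ has $w(S)\le\omega$ by \eqref{eq:dev}. Schur complements are monotone in the positive semidefinite order. Lemma \ref{lem:angles} and $\tau_S\ge1$ thus give
\[
\hat\tau_S\le e^{\zeta+\omega/2}(\tau_S+\sqrt{R\omega})=(1+o(1))\tau_S .
\]
On the complementary event, we use \eqref{eq:crude} and the Cauchy--Schwarz inequality. Uniformly on $\Theta_R$, this yields
\begin{equation}\label{eq:upper}
\sqrt n\,\E_\theta|\hat C_\gamma|\le(2z+o(1))\Big(\sum_{S\subseteq W:\,w(S)\le\omega}\tau_S(\theta)+2^m\sqrt{3R\gamma}\Big).
\end{equation}

For Theorem \ref{thm:local}, take $\delta$ small. Then $U_\delta$ lies in some $\Theta_R$. For each $S\subseteq W$ outside $\cS(\theta_0)$, Lemma \ref{lem:angles} and continuity show that $w(S)$ is bounded away from zero on $U_\delta$. For large $n$, only sets in $\cS(\theta_0)$ enter \eqref{eq:upper}. Continuity of the $\tau_S$ gives the result.

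For Theorem \ref{thm:global}, observe that
\[
\sum_{S\subseteq W}\tau_S=\sum_{S\subseteq W}\Big(1+\sum_{k\in W\setminus S}L_{j,k}^2\Big)^{1/2}
\]
is an increasing, symmetric and concave function of $(L_{j,k}^2)_{k\in W}$. These numbers sum to at most $R-1$. The function is therefore at most its value when all of them equal $(R-1)/m$, which is $2^m\rho_d(R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}(ii)]
Take $\gamma=\alpha/2$. Implied constants below depend only on $\alpha$ and $R$. For $c_2$ large enough, $n\ge c_2d^3$ ensures $\omega\le1$ and $n\ge2d+6$. By \eqref{eq:crude}, each retained interval has length $O((\hat R/n)^{1/2})$. This proves the bound on the length.

Let $\bar w=2d(\zeta_\gamma+\zeta)$. Each retained $S$ has $w(S)\le\bar w$. Put $T=S\cup\{i\}$. The population residual of $X_j$ on $X_T$ has empirical second moment at most $e^\zeta\Sigma_{j,j|T}$. By the least squares decomposition, this moment is at least $\hat\Sigma_{j,j|T}+(\hat\varphi_S-\varphi_S)^2\hat\Sigma_{i,i|S}$. Hence
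\[
(\hat\varphi_S-\varphi_S)^2\le(e^\zeta-e^{-\zeta})\,e^{\zeta+\bar w}R .
\]
If $\bar w\le1$, this and Lemma \ref{lem:angles}(iii) give $|\hat\varphi_S-\psi(\theta)|=O(\sqrt{\bar w})$. Otherwise we use \eqref{eq:crude}. Altogether,
\[
\operatorname{diam}\hat C_\gamma=O\Big(\sqrt{\bar w\wedge1}+\hat R^{1/2}\,1\{\bar w>1\}+(\hat R/n)^{1/2}\Big).
\]
By \eqref{eq:zeta}, $P_\theta(\bar w>1)\le\E(\bar w\wedge1)=O(d^{3/2}n^{-1/2})$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Likelihood Ratio Sets and Lists of Graphs}\label{sec:lrt}

In this section we measure two proposals of \cite{SD} against the preceding bounds. Throughout, $d$ is fixed.

\subsection{The Likelihood Ratio Set}

Let $\chi=\chi^2_{d,1-\alpha}$ and $D(B)=\tr((I-B)\hat\Sigma(I-B)^T)$. Let $D_{\min}$ be the minimum of $D$ over acyclic $B$. After profiling out $\sigma^2$, the set $C^{\mathrm{LR}}$ of \cite[Theorem 4.1]{SD} takes the following form. Apart from possibly the point zero, it consists of the effects of all $B$ that admit an ordering with $i$ before $j$ and satisfy
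\begin{equation}\label{eq:lr}
D(B)\le e^{\chi/(nd)}D_{\min}.
\end{equation}

\begin{theorem}\label{thm:lrt}
For every $\theta_0\in\Theta$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sqrt n\sup_{\theta\in U_\delta}\E_\theta|C^{\mathrm{LR}}|=2\sqrt{\chi}\,\Lambda(\theta_0),
\]
and the same holds with $\liminf$ in place of $\limsup$.
\end{theorem}

\begin{remark}
Whenever $\Lambda(\theta_0)>0$, the ratio to the optimum in Theorem \ref{thm:local} is $\sqrt\chi/z$, regardless of $\theta_0$. For $\alpha=0.05$, it is $1.81$ at $d=6$ and $2.34$ at $d=12$.
\end{remark}

\begin{proof}
Fix an ordering $\pi$. Factor $\hat\Sigma=\hat L\operatorname{diag}(s_k)\hat L^T$ with $\hat L$ unit lower triangular in $\pi$, and let $D_\pi=\sum_ks_k$. The matrices $B$ compatible with $\pi$ are given by $I-B=(I-H)\hat L^{-1}$ with $H$ strictly lower triangular. In these coordinates,
\[
D(B)=D_\pi+\sum_{k,l}H_{k,l}^2s_l,\qquad
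(I-B)^{-1}_{j,i}=\hat L_{j,i}+\sum_k\hat L_{j,k}H_{k,i}+O(\|H\|^2).
\]
Suppose $i$ precedes $j$, and let $S$ be the set of nodes before $i$. Then $\hat L_{j,i}=\hat\varphi_S$. Put $y_\pi=e^{\chi/(nd)}D_{\min}-D_\pi$. If $y_\pi<0$, the ordering contributes nothing. Otherwise it contributes the continuous image of an ellipsoid, which is an interval with endpoints
\begin{equation}\label{eq:ends}
\hat\varphi_S\pm\Big(\frac{y_\pi}{s_i}\sum_{k\notin S\cup\{i\}}\hat L_{j,k}^2\Big)^{1/2}+O(y_\pi).
\end{equation}
Here $y_\pi\le(e^{\chi/(nd)}-1)D_{\min}$, and the remainder is uniform for $\hat\Sigma$ in compact sets of positive definite matrices.

\emph{Upper bound.} Let $\Sigma_0$ be the covariance matrix of $\theta_0=(B_0,\sigma_0^2)$. At $\hat\Sigma=\Sigma_0$, the inequality of arithmetic and geometric means gives $D_\pi\ge d\sigma_0^2$. By Lemma \ref{lem:angles}, equality holds exactly for the causal orderings of $G(B_0)$. Fix $\epsilon>0$. For $\hat\Sigma$ in a small neighborhood of $\Sigma_0$ and large $n$, only these orderings contribute. By \eqref{eq:ends}, their contributions lie in the intervals
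\[
\big[\hat\varphi_S\pm(1+\epsilon)\sqrt{\chi/n}\,\tau_S(\theta_0)\big],\qquad S\in\cS(\theta_0).
\]
For small $\delta$, the probability that $\hat\Sigma$ leaves this neighborhood is exponentially small in $n$, uniformly on $U_\delta$. On that event we use a crude bound. Since $D_{\min}\le\tr\hat\Sigma$, for large $n$ condition \eqref{eq:lr} implies $\|I-B\|^2\le2\tr(\hat\Sigma)\tr(\hat\Sigma^{-1})$. Also, $\det(I-B)=1$ implies $\|(I-B)^{-1}\|\le\|I-B\|^{d-1}$. Hence $|C^{\mathrm{LR}}|$ has a uniformly bounded second moment for large $n$, and the event contributes $o(n^{-1/2})$ to its mean.

\emph{Lower bound.} Assume $\cS(\theta_0)\neq\emptyset$. Take a base $\theta_1=(B_1,\sigma^2)$ in the interior of $U_\delta$ and $v$ as in Lemma \ref{lem:perturb}. Put $a^0=n^{-3/8}v$, and let the data come from one of the $\theta_S(a^0)$. Write $\hat\Sigma=\sigma^2L_1(I+Z)L_1^T$ with $L_1=(I-B_1)^{-1}$. The mean of $Z$ is $A_S+A_S^T+O(n^{-3/4})$, and $A_S$ has zero diagonal. Thus $\|Z\|=O_P(n^{-3/8})$ and $Z_{k,k}=O_P(n^{-1/2})$.

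For a causal ordering $\pi$ of $G(B_1)$, the numbers $s_k/\sigma^2$ are the successive conditional variances of $I+Z$. Hence $\log(s_k/\sigma^2)=Z_{k,k}+O_P(n^{-3/4})$, and these logarithms sum to $\log\det(I+Z)$. Expanding the exponential gives
\[
D_\pi/\sigma^2=d+\log\det(I+Z)+\tfrac12\sum_kZ_{k,k}^2+O_P(n^{-5/4}).
\]
The leading terms do not depend on $\pi$. With probability tending to one, such an ordering attains $D_{\min}$. So $ny_\pi\to\chi\sigma^2$ in probability for all causal orderings of $G(B_1)$.

By \eqref{eq:ends}, each $S\in\cS(\theta_1)$ contributes an interval of length $(2\sqrt\chi\,\tau_S(\theta_1)+o_P(1))/\sqrt n$ around $\hat\varphi_S$. We have $\hat\varphi_S=\psi_S(a^0)+O_P(n^{-1/2})$ under $\theta_S(a^0)$. By Lemma \ref{lem:reorient}, the same holds under the actual law. The centers are thus of order $n^{-3/8}$ apart, and the intervals are disjoint with probability tending to one. Fatou's lemma gives the lower bound $2\sqrt\chi\,\Lambda(\theta_1)$. Finally, let $\theta_1\to\theta_0$.
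\end{proof}

\subsection{The Number of Intervals}

A method that reports one interval for each of $K$ selected graphs returns a union of at most $K$ intervals, where single points count as intervals. Let $\cL_n^K(\Theta_R)$ be the minimax length among honest sets of this form.

\begin{theorem}\label{thm:lists}
Fix $d\ge3$, $R>1$ and $K\ge1$, and let $N=2^{d-2}+1$.
\begin{enumerate}
\item[(i)] As $n\to\infty$,
\[
\cL_n^K(\Theta_R)\asymp
\begin{cases}
n^{-1/4}&\text{if }K<(1-\alpha)N,\\
n^{-1/2}&\text{if }K>(1-\alpha)N.
\end{cases}
\]
\item[(ii)] Let $C_n$ be unions of at most $K$ intervals whose expected length is $o(n^{-1/4})$ uniformly on compact subsets of $\Theta$. Then
\[
\limsup_{n\to\infty}\inf_{\theta\in\Theta_R}P_\theta(\psi(\theta)\in C_n)\le K/N .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) does not depend on how the graphs are selected. With $12$ variables, root-$n$ intervals for the $100$ most likely graphs have worst-case asymptotic coverage below $10\%$. In part (i), randomization is used only for the upper bound when $(1-\alpha)N<K<N$.
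\end{remark}

\begin{proof}
Use the weights \eqref{eq:dyadic} with an arbitrary $\eta\in(0,1/2)$, but now put $a_j=\Delta$. We still have $\|a\|^2\le\eta/\sqrt n$. The $N$ predecessor sets in Example \ref{ex:star} yield the effects $0,\Delta,\dots,2^m\Delta$. By Lemma \ref{lem:reorient}, all $N$ models lie in $\Theta_R$ for large $n$, and their laws are within total variation distance $\eta/2$ of $P_{\theta_\emptyset(a)}$.

A union of at most $K$ intervals that contains $r$ of these effects has length at least $(r-K)\Delta$. If $p_n$ is the worst-case coverage of $C_n$ on $\Theta_R$, it follows that
\[
\E_{\theta_\emptyset(a)}|C_n|\ge\Delta\big(N(p_n-\eta/2)-K\big).
\]
Here $\Delta$ is a positive multiple of $n^{-1/4}$, the parameters $\theta_\emptyset(a)$ stay in a compact set, and $\eta$ may be arbitrarily small. This proves (ii) and the first lower bound in (i). The matching upper bound is attained by the convex hull of the set in Theorem \ref{thm:finite}(ii).

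Now let $K>(1-\alpha)N$. The lower bound is Theorem \ref{thm:finite}(i). For the upper bound we may assume $K\le N$. Choose $\alpha'>0$ with $(1-\alpha')K/N\ge1-\alpha$, and form $\hat C_{\alpha'/2}$ at confidence level $1-\alpha'$. It has $N$ labeled pieces, some possibly empty: one for each $S\subseteq W$ and one for the point zero. Keep $K$ labels chosen uniformly at random. The resulting set is honest, and its expected length is $O(n^{-1/2})$ on $\Theta_R$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Equal error variances identify the graph, but they reveal the direction of a weak edge far more slowly than its weight. In the worst case, an honest confidence set must therefore spend a full classical interval on every predecessor set. The models that force this in Theorems \ref{thm:global} and \ref{thm:finite} have at most $2d-3$ edges. Both lower bounds remain valid if the analyst knows the error variance, knows which pairs of nodes may be adjacent, and knows that the response is a sink.

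These statements concern the worst case. Near a parameter with a unique causal ordering, Theorem \ref{thm:local} shows that structure uncertainty has no first-order cost. The global constant also requires $n$ to be much larger than $16^d$. For the dimensions and sample sizes simulated in \cite{SD}, the relevant bound is the $n^{-1/4}$ term in Theorem \ref{thm:finite}(i). In that range, allowing arbitrarily many gaps does not restore the parametric rate. We have not determined the dependence on $d$ beyond the transition, and we do not claim that the power $d^{3/4}$ is optimal.

The construction also indicates which expert knowledge is useful. Its models differ in whether each covariate precedes or follows the cause, and every such classification halves the number of intervals they require. It would be interesting to find the analogue of $\Lambda$ under a known degree bound, and for joint interventions on several variables.

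\begin{thebibliography}{99}

\bibitem{BB} Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.

\bibitem{CDW} Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. \emph{Biometrika} 106, 973--980.

\bibitem{DKY} Daskalakis, C., Kandiros, V. and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

\bibitem{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.

\bibitem{Evans} Evans, R. J. (2020). Model selection and local geometry. \emph{Ann. Statist.} 48, 3513--3544.

\bibitem{EHS} Evans, S. N., Hansen, B. B. and Stark, P. B. (2005). Minimax expected measure confidence sets for restricted location parameters. \emph{Bernoulli} 11, 571--590.

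\bibitem{Hajek} H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 175--194.

\bibitem{IDA} Maathuis, M. H., Kalisch, M. and B\"uhlmann, P. (2009). Estimating high-dimensional intervention effects from observational data. \emph{Ann. Statist.} 37, 3133--3164.

\bibitem{PB} Peters, J. and B\"uhlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika} 101, 219--228.

\bibitem{Pratt} Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56, 549--567.

\bibitem{SD} Strieder, D. and Drton, M. (2023). Confidence in causal inference under structure uncertainty in linear causal models with equal variances. arXiv:2309.04298.

\bibitem{SDdual} Strieder, D. and Drton, M. (2024). Dual likelihood for causal inference under structure uncertainty. arXiv:2402.08328.

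\bibitem{SDpartial} Strieder, D. and Drton, M. (2024). Identifying total causal effects in linear models under partial homoscedasticity. arXiv:2408.06046.

\bibitem{SFHD} Strieder, D., Freidling, T., Haffner, S. and Drton, M. (2021). Confidence in causal discovery with linear causal models. In \emph{Proc. UAI 2021}. arXiv:2106.05694.

\bibitem{WKD} Wang, Y. S., Kolar, M. and Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.

\bibitem{Zhao} Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.

\end{thebibliography}

\end{document}
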